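\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}

\title{Efficient weight-balanced partitioning with almost polynomial weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We study partitions of $n$ items into a fixed number of clusters that maximize a convex function of the clusters' utility vectors, subject to bounds on the clusters' weights. In fixed dimension, Borgwardt and Onn gave a polynomial-time algorithm for weights from a fixed, finite domain. We remove this hypothesis. For integer weights of absolute value at most $\omega$ and an input of binary length $L$, we solve the problem exactly in time $L^{O(1)}\omega^{O(\log\log\omega)}$. This is polynomial for weights as large as $n^{O(1/\log\log n)}$. The exponent of $\omega$ is optimal up to the factor $\log\log\omega$.

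The algorithm rests on a new bound for the number of vertices of the underlying polytope. For polynomially bounded weights, it improves the bound $n^{O(\log n)}$ that follows from work on parametric shortest paths to $n^{O(\log\log n)}$. In particular, it applies to the breakpoints of the parametric knapsack problem. We close with an application to land consolidation.
\end{abstract}

\begin{keyword}
constrained clustering \sep convex maximization \sep partition polytopes \sep parametric optimization
\MSC[2020] 90C10 \sep 90C27 \sep 90C31 \sep 52B05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many clustering tasks prescribe how much of each of several resources a cluster may receive. If only the number of items per cluster is restricted, one obtains the shaped partition problem, which is efficiently solvable for a fixed dimension and number of clusters \cite{hor-99}. Once the items carry arbitrary weights, even feasibility contains Subset Sum.

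It is natural to ask how large the weights may be before efficient solvability is lost. Borgwardt and Onn \cite{bo-16} proved that weights from a fixed, finite domain can be handled in polynomial time. We show that the weights may grow almost polynomially with the number of items.

\subsection{Land consolidation and the size of the weights}

The model of \cite{bo-16} was designed for the voluntary exchange of farmland; see also \cite{bbg-14}. Lots are reassigned so that each farm becomes compact, while its area, soil value and subsidies stay close to their former totals. A fixed weight domain corresponds to recording these features in a constant number of categories. Finer measurements, or a wider spread of lot sizes, make the domain grow.

The method of \cite{bo-16} gives no polynomial bound in this situation. It writes the whole domain into the blocks of an $n$-fold matrix and applies the algorithm of \cite{dhorw-09}, whose degree depends on these blocks. Faster algorithms for $n$-fold programs and for programs with few constraints \cite{cmz-26,hor-13,kkm-20} treat linear objectives or separable convex minimization. Polynomial bounds for convex maximization and for parametric optimization use few edge directions, small utilities, or an ordering property of the feasible set \cite{hll-26,mw-26,or-04,or-12}. We assume none of these.

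The best bound we know for growing weights and arbitrary utilities comes from dynamic programming. If the weights are bounded by $\omega$, the feasible partitions are paths of length about $n$ in a graph with $(n\omega)^{O(1)}$ nodes. Gusfield \cite{g-80} showed that a graph with $v$ nodes and edge lengths linear in one parameter has $v^{O(\log v)}$ parametric shortest paths. Gajjar and Radhakrishnan \cite{gr-19} gave a quasi-polynomial bound for three parameters, and Chillara, Gajjar and Raja \cite{cgr-26} obtained $v^{O(\log v)}$ for any fixed number. This approach bounds the number of candidate partitions by $(n\omega)^{O(\log n)}$; compare Lemma~\ref{lem:halving} below. For general graphs, the logarithm in the exponent is necessary \cite{c-83,gr-19}.

\subsection{Our contributions}

We reduce the number of candidates to $n^{O(1)}\omega^{O(\log\log\omega)}$ and obtain a deterministic algorithm with a corresponding running time. This extends the main theorem of \cite{bo-16} from $\omega=O(1)$ to $\omega=n^{O(1/\log\log n)}$. We also show that polynomial time is impossible in the oracle model if $\log\omega/\log n$ tends to infinity. So the largest bit length of the weights that admits a polynomial algorithm is determined up to a factor $O(\log\log n)$.

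The gain over general graphs comes from the fact that any subset of the items can be exchanged between two partitions, whereas paths only exchange subpaths. We use this to shrink an instance of size $\nu$ to size $\nu^{3/4}$ at a polynomial cost in the count. The classical argument pays such a cost for each halving.

Section~2 contains the model and the results, and Section~3 the proofs. In Section~4 we return to land consolidation.

\section{Model and results}

We use the notation of \cite{bo-16}. The items $[n]=\{1,\dots,n\}$ are partitioned into clusters $\pi=(\pi_1,\dots,\pi_p)$, which may be empty. If item $j$ is placed in $\pi_i$, it contributes a utility vector $C_i^j\in\mathbb{Q}^d$ and a weight vector $W_i^j\in\mathbb{Z}^s$. We write
\[
C(\pi)=\Bigl(\sum_{j\in\pi_1}C_1^j,\dots,\sum_{j\in\pi_p}C_p^j\Bigr),\qquad
W(\pi)=\Bigl(\sum_{j\in\pi_1}W_1^j,\dots,\sum_{j\in\pi_p}W_p^j\Bigr).
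\]
Let $\omega\geq4$ be an integer with $\|W_i^j\|_\infty\leq\omega$ for all $i,j$, and let $L\geq n$ be the binary length of the input. We write $\log$ for the logarithm to base $2$.

The most general model of \cite{bo-16} has bounds $B^\pm\in\mathbb{Z}^{s\times p}$ and a convex function $f:\mathbb{R}^{d\times p}\to\mathbb{R}$. The function is given by a comparison oracle, which decides in one step whether $f(y)\leq f(y')$. The problem is
\[
\max\{f(C(\pi)):\ B^-\leq W(\pi)\leq B^+\}.\tag*{$(P_3)$}
\]
Solving it means returning an optimal partition or reporting infeasibility. The optimum is attained at a vertex of
\[
\mathcal P=\conv\{C(\pi):\ B^-\leq W(\pi)\leq B^+\}.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d$, $p$ and $s$ be fixed. Then $\mathcal P$ has at most $n^{O(1)}\omega^{O(\log\log\omega)}$ vertices, and $(P_3)$ can be solved deterministically in time
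\[
L^{O(1)}\,\omega^{O(\log\log\omega)}.
\]
In particular, it can be solved in polynomial time if $\omega\leq n^{O(1/\log\log n)}$.
\end{theorem}

The implied constants depend only on $d,p,s$, and we make no attempt to optimize them. Theorems~1--3 of \cite{bo-16} are the case of constant $\omega$. The case $d=p=2$, $s=1$ contains the $0/1$ knapsack problem with profits that are affine in one parameter. Its optimal value function therefore has $n^{O(1)}\omega^{O(\log\log\omega)}$ breakpoints. For unrestricted weights this number can be exponential; see the survey \cite{nrtw-25}.

The same running time holds for a broader model, in which the total weights enter both the constraints and the objective in an arbitrary way. Let $\mathcal B\subseteq\mathbb{Z}^{s\times p}$ be given by a membership oracle. Let $f:\mathbb{R}^{d\times p}\times\mathcal B\to\mathbb{R}$ be given by a comparison oracle, with $f(\cdot,B)$ quasiconvex for each $B\in\mathcal B$. Consider
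\[
\max\{f(C(\pi),W(\pi)):\ W(\pi)\in\mathcal B\}.\tag*{$(P_4)$}
\]

\begin{theorem}\label{thm:general}
Let $d$, $p$ and $s$ be fixed. Then $(P_4)$ can be solved deterministically in time $L^{O(1)}\omega^{O(\log\log\omega)}$.
\end{theorem}

Finally, a positive power of $\omega$ is unavoidable, whatever polynomial in $L$ is allowed.

\begin{theorem}\label{thm:lower}
Let $d=p=2$ and $s=1$, and let $t\geq2$ be an integer. For infinitely many $n$ there are data for $(P_3)$ with $\omega=n^{9t}$ and $L\leq n^2$ such that $\mathcal P$ has at least $\omega^{1/18}$ vertices. A deterministic algorithm that solves $(P_3)$ on these data for all convex $f$ makes at least $(\omega^{1/18}-1)/2$ oracle calls for some $f$.
\end{theorem}

We do not claim that $\log\log\omega$ is the exact order of the exponent.

\section{Proofs}

We work with a class of problems that is closed under restricting and merging items. A \emph{system} consists of finitely many items $j$ with pairwise disjoint, finite, nonempty sets $O_j$ of \emph{options}. Each option $e$ has a weight $w(e)\in\mathbb{Z}^k$ and a utility $u(e)\in\mathbb{R}^c$, where $k,c\geq1$. A \emph{selection} $x$ is a set consisting of one option $x_j$ from each $O_j$. Its weight $w(x)$ and utility $u(x)$ are the sums over its options. The \emph{distance} of two selections is the number of items on which they differ.

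A selection $x$ is \emph{exposed} if there is a \emph{certificate} $\lambda\in\mathbb{R}^c$ such that
\[
\lambda^Tu(y)<\lambda^Tu(x)\quad\text{for all selections }y\neq x\text{ with }w(y)=w(x).
\]
We count exposed selections of all weights together. An exposed selection $x$ stays exposed, with the same certificate, under each of the following operations:
\begin{itemize}
\item deleting options that $x$ does not use;
\item restricting the system and $x$ to a subset of the items;
\item merging a set of items into one item, whose options are the selections of that set.
\end{itemize}
Indeed, in each case a competitor in the new system gives a competitor in the old one, with the same differences in weight and utility.

Items with a single option can be removed without changing the number of exposed selections. The \emph{size} of a system is the total number of options of the remaining items. The following bound is the core of the paper.

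\begin{proposition}\label{prop:count}
Let $N\geq2$ be an integer and $D=(4N^2\omega+1)^k$. A system of size at most $N$ with $\|w(e)\|_\infty\leq\omega$ for all $e$ has at most $D^{\gamma\log\log D}$ exposed selections, where $\gamma$ depends only on $c$.
\end{proposition}

We use three classical facts.
\begin{enumerate}
\item[(F1)] Any $H$ linear forms on $\mathbb{R}^c$ attain at most $(2H+1)^c$ sign vectors in $\{-,0,+\}^H$. This follows from the usual recursion $F(H,c)\leq F(H-1,c)+2F(H-1,c-1)$ for the maximal number.
\item[(F2)] (Natarajan \cite{n-89}; see \cite[Lemma 29.4]{sb-14}.) Let $\mathcal H$ be a set of words of length at most $\nu$ over an alphabet of at most $\nu$ letters. A set $J$ of positions is \emph{shattered} if there are letters $\alpha_j\neq\beta_j$, $j\in J$, such that every element of $\prod_{j\in J}\{\alpha_j,\beta_j\}$ is the restriction of a word in $\mathcal H$. If all shattered sets have at most $a$ elements, then $|\mathcal H|\leq\nu^{3a}$.
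\item[(F3)] (Steinitz lemma \cite{gs-80}.) Vectors in $\mathbb{R}^k$ of maximum norm at most $b$ that sum to zero can be ordered so that all partial sums have maximum norm at most $kb$.
\end{enumerate}

Until Proposition~\ref{prop:count} is proved, we fix $k,c,\omega,N$ and $D$. For real $1\leq\nu\leq N$, a \emph{$\nu$-system} is a system with at most $\nu$ options in total and with weights bounded by $\omega$. Let $V(\nu)$ be the largest number of exposed selections of a $\nu$-system. Since items with a single option are irrelevant, we have to bound $V(N)$.

In a $\nu$-system, each sum
\begin{equation}\label{eq:sums}
\sum_j\mu_j\bigl(w(\beta_j)-w(\alpha_j)\bigr),\qquad \alpha_j,\beta_j\in O_j,\quad\mu_j\in\{0,\dots,N\},
\end{equation}
has maximum norm at most $2N^2\omega$. Hence these sums take at most $D$ values. So do the weights of the selections of any subset of the items. Note also that $D>4N^2\geq16$.

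We begin with a version of the halving argument for parametric shortest paths \cite{cgr-26,g-80}. We will apply it only to systems with very few items.

\begin{lemma}\label{lem:halving}
Let $h\geq0$ be an integer with $2^h\leq D$. Consider a system with at most $2^h$ items, each with at most $M$ options. Suppose that the selections of each subset of the items have at most $D$ different weights. Then there are at most $M^{2c}D^{c(4h+2)}$ exposed selections.
\end{lemma}

\begin{proof}
Place the items at the leaves of a binary tree of height at most $h$. Given $\lambda$, we store one selection for each node and each weight attainable by the items below it. The stored selection maximizes $\lambda^Tu$ among the selections of these items with that weight. We compute the tables bottom-up, breaking ties by a fixed order.

The tables at the leaves are determined by the signs of at most $2^h\binom M2$ linear forms in $\lambda$. An entry at an inner node is the best of at most $D$ unions of entries of its two children. So once the tables of height less than $i$ are known, those of height $i$ are determined by the signs of at most $2^hD\binom D2$ known linear forms. By (F1), the computation has at most $(DM^2)^cD^{4ch}$ outcomes as $\lambda$ varies. Each outcome has at most $D$ selections at the root. Every exposed selection appears there when $\lambda$ is its certificate.
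\end{proof}

Fix a certificate $\lambda_x$ for each exposed selection $x$. An \emph{$\ell$-fold exchange} for $x$ consists of a nonempty set $I$ of items, its \emph{support}, together with options $y_j\in O_j\setminus\{x_j\}$ and multiplicities $\mu_j\in[\ell]$ for $j\in I$, such that
\begin{equation}\label{eq:exchange}
\sum_{j\in I}\mu_j\bigl(w(y_j)-w(x_j)\bigr)=0,\qquad
\sum_{j\in I}\mu_j\,\lambda_x^T\bigl(u(y_j)-u(x_j)\bigr)\geq0.
\end{equation}
There is no $1$-fold exchange for $x$. For $\ell\geq2$ there may be some, since an item cannot actually be switched more than once. We show that only few of them can be disjoint. The rank argument in the proof comes from work on Sperner capacity \cite{a-98,b-93,cfgls-93}.

\begin{lemma}\label{lem:exchange}
Let $x$ be an exposed selection of a $\nu$-system, and let $2\leq\ell\leq N$. Every collection of $\ell$-fold exchanges for $x$ with pairwise disjoint supports has fewer than $\ell\ln D$ members.
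\end{lemma}

\begin{proof}
Suppose there are $R\geq\ell\ln D$ such exchanges, with supports $I_1,\dots,I_R$. Identify $\mathbb{Z}_\ell$ with $\{0,\dots,\ell-1\}$. Define a digraph on $\mathbb{Z}_\ell^R$ with an arc from $a$ to $b\neq a$ whenever $b-a\in\{0,1\}^R$ modulo $\ell$.

A vertex set $Z$ that contains no directed cycle has at most $(\ell-1)^R$ elements. To see this, let $A$ be the $\ell\times\ell$ matrix with $A_{i,i}=1$ and $A_{i,i+1}=-1$ for $i\in\mathbb{Z}_\ell$, and zeroes elsewhere. Its Kronecker power $A^{\otimes R}$ has rank $(\ell-1)^R$ and unit diagonal, and the nonzero entries off the diagonal correspond to arcs. In a topological order of $Z$, the principal submatrix on $Z$ is triangular. It thus has rank $|Z|$, which gives the bound.

Now put
\[
\phi(a)=\sum_{t=1}^R\sum_{j\in I_t}\min\{\mu_j,a_t\}\bigl(w(y_j)-w(x_j)\bigr).
\]
This is a sum of the form \eqref{eq:sums}, and $(1-1/\ell)^R<1/D$. So some fiber of $\phi$ has at least $\ell^R/D>(\ell-1)^R$ elements and contains a directed cycle.

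For an arc $(a,b)$ of this cycle, let $x^{ab}$ arise from $x$ as follows: for each $t$ with $b_t\neq a_t$, switch all items $j\in I_t$ with $\mu_j>a_t$ to $y_j$. This is a selection because the supports are disjoint. Further,
\[
w(x^{ab})-w(x)=\phi(b)-\phi(a)=0,
\]
where for a coordinate that passes from $\ell-1$ to $0$ we use the equation in \eqref{eq:exchange}. Hence $\lambda_x^T(u(x^{ab})-u(x))\leq0$, with strict inequality unless $x^{ab}=x$.

Along the cycle, coordinate $t$ winds around $\mathbb{Z}_\ell$ some number $n_t\geq0$ of times, and some $n_t$ is positive. Item $j\in I_t$ is switched on exactly $n_t\mu_j$ arcs. In particular, $x^{ab}\neq x$ for some arc. Summing over the cycle gives
\[
0>\sum_{(a,b)}\lambda_x^T\bigl(u(x^{ab})-u(x)\bigr)
=\sum_{t=1}^Rn_t\sum_{j\in I_t}\mu_j\,\lambda_x^T\bigl(u(y_j)-u(x_j)\bigr)\geq0,
\]
a contradiction.
\end{proof}

The next two lemmas reduce $\nu$ to $\nu^{3/4}$. Let $m$ be the smallest power of two with
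\begin{equation}\label{eq:m}
m/5\geq c(4\log m+6)+1,
\end{equation}
and put $\nu_*=(m\log D)^{30}$. Then $m$ depends only on $c$, and $m\geq30c$. In both lemmas we consider a $\nu$-system with $\nu_*\leq\nu\leq N$, and we write
\[
r=\nu^{1/5},\qquad\tau=\frac{\log D}{\log\nu}.
\]
Thus $\nu^\tau=D$, $\tau\geq2$, $\log\nu\geq100$ and $\nu^{1/10}\geq m^3\log^3D$.

We first cover the exposed selections by few small balls. Passing from a bound on shattered sets to a covering by random sampling is an idea of Dudley \cite{d-78}. Here the sample must also avoid a small exceptional set that depends on the selection.

\begin{lemma}\label{lem:cover}
There is a set of at most $2D^{66c}$ selections such that every exposed selection is within distance $r$ of one of them.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\nu^{1/10}\rfloor$ and $K=\lceil10\tau\rceil$. Then $K\leq11\tau\leq\log D$ and $(\ell+1)^K>D$. For each exposed $x$, choose a maximal collection of $\ell$-fold exchanges whose supports are pairwise disjoint and have at most $K$ items each. Let $E(x)$ be the union of these supports. By Lemma~\ref{lem:exchange},
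\[
|E(x)|\leq K\ell\ln D\leq\nu^{1/10}\log^2D.
\]
By maximality, every $\ell$-fold exchange for $x$ on at most $K$ items meets $E(x)$.

Take a maximal set of exposed selections with pairwise distances greater than $r$. It has the required covering property. Assume for a contradiction that it has at least $M=2D^{66c}$ members, and keep exactly $M$ of them.

Form a set $I$ by including each item independently with probability $\rho=(4\nu^{1/10}\log^2D)^{-1}$. The expected number of members $x$ with $E(x)\cap I\neq\emptyset$ is at most $M/4$. Since
\[
\rho r\geq\tfrac14m^3\log D\geq67c\log D\geq\ln(2M),
\]
the expected number of pairs of members that agree on $I$ is at most $\frac12M^2e^{-\rho r}\leq M/4$. Fix an $I$ for which these two numbers add up to at most $M/2$. Discard the members of the first kind and one member of each such pair. There remains a family $\mathcal H$ of at least $D^{66c}$ exposed selections that are distinct on $I$ and satisfy $E(x)\cap I=\emptyset$.

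We have $D^{66c}\geq\nu^{3(c+1)K}$. By (F2), $\mathcal H$ shatters a subset of $I$ with $(c+1)K$ items, say with options $\alpha_j\neq\beta_j$. Split this subset into blocks $J_0,\dots,J_c$ of $K$ items each. As $(\ell+1)^K>D$, two coefficient vectors in $\{0,\dots,\ell\}^{J_t}$ give the same sum \eqref{eq:sums}. Their difference is a nonzero integer vector $(v_j)_{j\in J_t}$ with $|v_j|\leq\ell$ and
\[
\sum_{j\in J_t}v_j\bigl(w(\beta_j)-w(\alpha_j)\bigr)=0.
\]
The $c+1$ vectors $b_t=\sum_{j\in J_t}v_j(u(\beta_j)-u(\alpha_j))\in\mathbb{R}^c$ are linearly dependent. After changing the sign of $v$ on some blocks, we may assume that $0\in\conv\{b_0,\dots,b_c\}$.

By shattering, some $x\in\mathcal H$ has $x_j=\alpha_j$ whenever $v_j>0$ and $x_j=\beta_j$ whenever $v_j<0$. For this $x$ there is a block $t$ with $\lambda_x^Tb_t\geq0$. Switch each $j\in J_t$ with $v_j\neq0$ to the other one of $\alpha_j,\beta_j$, with multiplicity $|v_j|$. This is an $\ell$-fold exchange for $x$ on at most $K$ items of $I$. It does not meet $E(x)$, a contradiction.
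\end{proof}

Next we count the exposed selections in one ball. We describe a selection by repeatedly naming one of its rare options. Lemma~\ref{lem:halving}, combined with color coding \cite{ayz-95}, shows that this process usually stops early. When it does, few options are left.

\begin{lemma}\label{lem:ball}
Let $z$ be a selection, and let $\mathcal F$ be the set of exposed selections within distance $r$ of $z$. Then $|\mathcal F|\leq2D^{2m}\,V(\nu^{3/4})$.
\end{lemma}

\begin{proof}
Let $K_0=\lceil\tau\rceil$ and $K=mK_0$, so that $D\leq\nu^{K_0}\leq D^2$. For a set $T$ of options, let $\mathcal F_T=\{x\in\mathcal F:T\subseteq x\}$. For each $x\in\mathcal F$, start with $T=\emptyset$. As long as $|T|<K$ and some $e\in x\setminus z$ satisfies
\[
|\mathcal F_{T\cup\{e\}}|\leq\nu^{-1/2}|\mathcal F_T|,
\]
add one such $e$ to $T$. The option $e$ is new, because $\mathcal F_T$ contains $x$ and so is nonempty. Let $T(x)$ be the final set. Call $x$ \emph{short} if $|T(x)|<K$, and \emph{long} otherwise.

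We first count the short selections. There are at most $\nu^K\leq D^{2m}$ sets $T$ of fewer than $K$ options. Fix one, and call an option $e\notin z$ \emph{popular} if it lies in more than $\nu^{-1/2}|\mathcal F_T|$ members of $\mathcal F_T$. Each member has at most $r$ options outside $z$, so at most $r\nu^{1/2}=\nu^{7/10}$ options are popular. A short $x$ with $T(x)=T$ uses only popular options and options of $z$. It is exposed in the system formed by these options, whose size is at most $2\nu^{7/10}\leq\nu^{3/4}$. Hence there are at most $D^{2m}V(\nu^{3/4})$ short selections.

It remains to show that at most half of $\mathcal F$ is long. Independently for each item, assign each of the colors $1,\dots,m$ with probability $1/(mr)$, and no color with probability $1-1/r$. Call a long $x$ \emph{isolated} if the colored items on which $x$ differs from $z$ are exactly the items of $T(x)$, and each color occurs on $K_0$ of them. A given long $x$ is isolated with probability at least
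\[
(mr)^{-K}(1-1/r)^r\geq\tfrac14(mr)^{-K}.
\]

Fix a coloring for which some selection is isolated. Restrict the system to the colored items and merge each color class into one item. For each merged item, keep only the options that differ from $z$ on exactly $K_0$ original items. We obtain $m\leq D$ items with at most $\nu^{K_0}\leq D^2$ options each. The selections of any subset of them have at most $D$ weights, as this holds in the original system.

Every isolated $x$ gives an exposed selection of the new system, and this selection determines $T(x)$. By Lemma~\ref{lem:halving}, the isolated selections have at most $D^{c(4\log m+6)}$ different sets $T(x)$. By construction, $|\mathcal F_{T(x)}|\leq\nu^{-K/2}|\mathcal F|$ for every long $x$. So for any coloring, at most $D^{c(4\log m+6)}\nu^{-K/2}|\mathcal F|$ selections are isolated.

Now take expectations, and note that $mr\nu^{-1/2}\leq\nu^{-1/5}$ and $\nu^K\geq D^m$. By \eqref{eq:m}, the number of long selections is at most
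\[
4\bigl(mr\nu^{-1/2}\bigr)^KD^{c(4\log m+6)}|\mathcal F|
\leq4D^{c(4\log m+6)-m/5}|\mathcal F|\leq\frac4D|\mathcal F|\leq\frac12|\mathcal F|.\qedhere
\]
\end{proof}

\begin{proof}[{\bf\em Proof of Proposition~\ref{prop:count}}]
By Lemmas~\ref{lem:cover} and~\ref{lem:ball},
\[
V(\nu)\leq D^{66c+2m+1}\,V(\nu^{3/4})\qquad\text{for }\nu_*\leq\nu\leq N.
\]
Each application multiplies $\log\nu$ by $3/4$. Starting from $\nu=N$, we reach a value $\nu\leq\min\{N,\nu_*\}$ after $O(\log\log D)$ applications. For this value, Lemma~\ref{lem:halving} with $h=\lceil\log\nu\rceil$ and $M=D$ gives $V(\nu)\leq D^{O(c\log\nu_*)}$. The claim follows, since $\log\nu_*=30(\log m+\log\log D)$ and $m$ depends only on $c$.
\end{proof}

Proposition~\ref{prop:count} already gives the bound $(n\omega)^{O(\log\log(n\omega))}$ for partitions. To separate $n$ from $\omega$, we reduce to systems of size $\omega^{O(1)}$. We use the proximity argument of Eisenbrand and Weismantel \cite{ew-20} and keep only the cheapest changes of each weight, as is done for linear knapsack problems in \cite{p-26,prw-21}. In addition, we have to count the reduced systems that arise as the objective varies.

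\begin{proposition}\label{prop:kernel}
Let $k$ and $c$ be fixed. A system with $N\geq2$ options and with $\|w(e)\|_\infty\leq\omega$ for all $e$ has at most $N^{O(1)}\omega^{O(\log\log\omega)}$ exposed selections.
\end{proposition}

\begin{proof}
Being exposed is defined by finitely many strict inequalities. So a small perturbation of the utilities keeps all exposed selections exposed, and we may assume that the $cN$ entries of the vectors $u(e)$ are linearly independent over $\mathbb{Q}$. For the same reason, each exposed $x$ has a nonzero rational certificate $\lambda$. The $N$ numbers $\lambda^Tu(e)$ are then linearly independent over $\mathbb{Q}$.

Fix such $x$ and $\lambda$, and consider the linear program
\[
\max\Bigl\{\sum_e\lambda^Tu(e)\,\xi_e:\ \sum_ew(e)\,\xi_e=w(x),\ \sum_{e\in O_j}\xi_e=1\text{ for all }j,\ \xi\geq0\Bigr\}.
\]
Let $\xi$ be optimal, let $\eta\in\mathbb{R}^k$ be optimal dual multipliers for the weight equations, and put $g(e)=\lambda^Tu(e)-\eta^Tw(e)$. By complementary slackness, each option with $\xi_e>0$ maximizes $g$ within its item. Also, $x$ is the unique selection of weight $w(x)$ with the largest sum of $g$-values.

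At most $k$ items have two different maximizers $e_j,e_j'$ of $g$. Otherwise the vectors $w(e_j)-w(e_j')$ would satisfy a nontrivial rational relation, and so would the numbers $\lambda^T(u(e_j)-u(e_j'))=\eta^T(w(e_j)-w(e'_j))$. Let $z$ select a maximizer of $g$ for each item. Here and below, ties are broken by a fixed order of the options. Then $z$ agrees with $\xi$ on all but at most $k$ items, so
\[
\|w(x)-w(z)\|_\infty\leq2k\omega.
\]

Let $I$ be the set of items on which $x$ and $z$ differ, and let $\delta_j=w(x_j)-w(z_j)$. The $\delta_j$ do not sum to zero over any nonempty subset of $I$. Indeed, resetting such a subset to $z$ would keep the weight of $x$ and would not decrease its sum of $g$-values. We claim that
\[
|I|\leq H:=(k+1)(4k\omega+1)^k.
\]
Add $k$ integer vectors of norm at most $2\omega$ to the list $(\delta_j)_{j\in I}$ so that its total is zero, and order the list by (F3). The partial sums take at most $(4k\omega+1)^k$ values. If $|I|>H$, some value occurs $k+2$ times. This gives $k+1$ disjoint nonempty segments with sum zero. One of them contains no added vector, which is impossible. The claim follows.

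An option $e\in O_j\setminus\{z_j\}$ has \emph{shift} $w(e)-w(z_j)$ and \emph{loss} $g(z_j)-g(e)$. For each item and each shift that occurs in it, choose an option of smallest loss as a representative. For each shift, keep the $H$ representatives of smallest loss, or all of them if there are fewer.

Every $x_j$ with $j\in I$ is kept. First, it is a representative, since otherwise we could replace it by one without changing the weight or increasing the loss. Suppose that it is not kept. Then $H$ items other than $j$ have a kept option with the same shift and no larger loss. One of these items lies outside $I$. Switching that item to its kept option and resetting $j$ to $z_j$ contradicts the uniqueness of $x$.

So $x$ is exposed in the system formed by $z$ and the kept options. This system has size at most $2H(4\omega+1)^k=\omega^{O(1)}$. By Proposition~\ref{prop:count}, it has $\omega^{O(\log\log\omega)}$ exposed selections. Moreover, it is determined by the signs of the $N^4$ expressions
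\[
g(e_1)-g(e_2)-g(e_3)+g(e_4),
\]
which are linear forms in $(\lambda,\eta)\in\mathbb{R}^{c+k}$. By (F1), at most $(2N^4+1)^{c+k}$ such systems occur as $x$ varies.
\end{proof}

We now turn to the theorems of Section~2.

\begin{proof}[{\bf\em Proof of Theorem~\ref{thm:main}}]
We may assume $p\geq2$. Give item $j$ the options $(j,i)$ for $i\in[p]$, so that selections correspond to partitions. Let $w(j,i)$ be the $s\times p$ matrix with $W_i^j$ in column $i$ and zeroes elsewhere. Let $u(j,i)$ consist of the analogous $d\times p$ matrix for $C_i^j$ and one further coordinate $(i-1)p^{j-1}$. Then $k=sp$, $c=dp+1$ and $N=np$. By the last coordinate, different selections have different utilities.

Consequently, each vertex of $\conv\{u(x):B^-\leq w(x)\leq B^+\}$ is the utility of an exposed selection. The polytope $\mathcal P$ is a projection of this one and has no more vertices. Proposition~\ref{prop:kernel} gives the vertex bound.

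Given a rational $\lambda\in\mathbb{R}^{dp}$, we can find a vertex of $\mathcal P$ that maximizes $\lambda$, together with a partition attaining it. Process the items in order. For each of the at most $(2n\omega+1)^{sp}$ partial weights, store a partial partition $\pi$ for which $(\lambda^TC(\pi),C(\pi))$ is lexicographically largest. This is valid because the lexicographic order is compatible with addition. At the end, take the best entry whose weight lies between $B^-$ and $B^+$. It gives the lexicographically largest point of the optimal face, which is a vertex. If there is no such entry, the problem is infeasible. The time is polynomial in $n\omega$, $L$ and the length of $\lambda$.

We list all vertices by the standard method of inner approximation, which in the plane is due to Eisner and Severance \cite{es-76}. Maintain a set $Q$ of vertices, starting with one. Compute a description of $\conv Q$ by linear inequalities, writing equations as pairs of inequalities. In fixed dimension this takes time polynomial in $|Q|$ and $L$, and the coefficients have length $L^{O(1)}$. Maximize each left-hand side over $\mathcal P$. If an inequality is violated, add the vertex found to $Q$ and repeat. Otherwise $\conv Q=\mathcal P$.

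The total time is polynomial in $L$, $\omega$ and the number of vertices. Finally, $|Q|-1$ oracle calls identify a vertex that maximizes $f$, and its partition is optimal. For the last statement, note that $\omega\leq n^{O(1/\log\log n)}$ implies $\log\omega\cdot\log\log\omega=O(\log n)$.
\end{proof}

\begin{proof}[{\bf\em Proof of Theorem~\ref{thm:general}}]
Test each of the $(2n\omega+1)^{sp}$ integer matrices $B$ with entries in $[-n\omega,n\omega]$ for membership in $\mathcal B$. For each member, list the vertices of $\mathcal P$ for $B^-=B^+=B$ as in the previous proof. The quasiconvex function $f(\cdot,B)$ attains its maximum over this polytope at a vertex. Hence the best of all listed partitions is optimal. If none is listed, the problem is infeasible.
\end{proof}

For the lower bound we place many feasible solutions on a parabola. Planar projections of integer hulls with exponentially many vertices are known \cite{c-83,or-12}, but we need control over the weights. We obtain it by squaring through interpolation, as in Toom--Cook multiplication.

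\begin{proof}[{\bf\em Proof of Theorem~\ref{thm:lower}}]
Let $q$ be an integer that is large in terms of $t$, and let $R=q(2t)^t$. The items are the pairs $(a,v)$ of integers with $0\leq a\leq2t-2$ and $0\leq v\leq R$. So $n=(2t-1)(R+1)\leq q^2$. We require that $\pi_1$ contain exactly one item $(a,v_a)$ for each $a$, and that
\[
\sum_{i=0}^t(-1)^i\binom ti v_{a+i}=0\qquad(0\leq a\leq t-2).
\]
The latter equations say that $v_a=h(a)$ for a polynomial $h$ of degree less than $t$.

Altogether these are $3t-2$ linear equations for the incidence vector of $\pi_1$. Their coefficients are integers of absolute value at most $2^tR$. For any $\pi_1$, the two sides of each equation differ by less than $n^3$. So the equations are equivalent to their sum with multipliers $1,n^3,n^6,\dots$, whose coefficients are at most $n^{9t}$ in absolute value. We take this sum as the weight constraint for $\pi_1$. All weights, bounds and utilities for $\pi_2$ are zero.

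By Lagrange interpolation, there are rational $\gamma_a$ with $\sum_a\gamma_aF(a)=F(q)$ for all polynomials $F$ of degree at most $2t-2$. Give item $(a,v)$ the utility $\gamma_a(v,v^2)$ in $\pi_1$. For fixed $t$ the input has length $O(n\log n)$, which is at most $n^2$ for large $q$. In a feasible partition, $\pi_1$ has utility $(h(q),h(q)^2)$. All these points lie on a parabola, so each of them is a vertex of $\mathcal P$. Every polynomial of degree less than $t$ with coefficients in $\{0,\dots,q-1\}$ gives a feasible partition, and these polynomials take distinct values at $q$. Hence there are at least $q^t\geq n^{t/2}=\omega^{1/18}$ vertices.

Now run an algorithm on the convex function $f$ that gives the Euclidean distance to $\mathcal P$. Suppose that some vertex $y$ occurs in no query and is not the utility of the output. Choose an affine function $g$ that is positive at $y$ and negative at the utility of the output and at all queried points in $\mathcal P$. For small $\varepsilon>0$, the convex function $\max\{f,\varepsilon g\}$ agrees with $f$ at all queried points. So the algorithm returns the same partition for this function. That partition has value zero, while the value at $y$ is positive. Thus a correct algorithm queries all vertices but at most one, and each call involves two points.
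\end{proof}

\section{Land consolidation with growing weights}

We conclude with the application of Section~1.1. There are $n$ lots and a fixed number $p$ of farmers.

\subsection{Weight-balancing constraints}

Each of $s$ features is recorded as an integer multiple of a chosen unit, and $W_i^j$ lists the features of lot $j$ if it is given to farmer $i$. The number $\omega$ then reflects the resolution of the data. The matrices $B^\pm$ describe the totals that the farmers accept. One feature is the area $a_j>0$ of a lot. We assume that each farmer's lower bound on area is positive, so that $A_i=\sum_{j\in\pi_i}a_j>0$ in every feasible partition.

\subsection{Objective function}

Let $z_j\in\mathbb{Q}^2$ be the location of lot $j$, and $v_i\in\mathbb{Q}^2$ that of farmstead $i$. Put
\[
M_i=\sum_{j\in\pi_i}a_jz_j,\qquad S_i=\sum_{j\in\pi_i}a_j\|z_j\|^2.
\]
The center of gravity of farm $i$ is $c_i=M_i/A_i$. For rational $\alpha,\beta\geq0$ and $\theta\in\{0,1\}$, we minimize
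\begin{equation}\label{eq:land}
\sum_{i=1}^p\frac1{A_i^\theta}\sum_{j\in\pi_i}a_j\Bigl(\alpha\|z_j-v_i\|^2+\beta\|z_j-c_i\|^2\Bigr).
\end{equation}
The first term measures the distance to the farmstead, and the second how scattered a farm is. The choice $\theta=1$ gives small and large farms the same influence.

For $\beta=0$ one obtains the least-squares and normed least-squares objectives of \cite{bo-16}, the second of which is approximated there. These two are linear once the areas $A_i$ are fixed, so dynamic programming suffices for them. For $\beta>0$ the objective remains nonlinear, and we use the vertex bound.

\subsection{Algorithm and efficiency}

\begin{theorem}\label{thm:land}
Let the numbers of farmers and of features be fixed. A feasible redistribution that minimizes \eqref{eq:land} can be found, if one exists, in time $L^{O(1)}\omega^{O(\log\log\omega)}$. This is polynomial if the features are recorded with $O(\log n/\log\log n)$ bits.
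\end{theorem}

\begin{proof}
Use $C_i^j=a_j(z_j,\|z_j\|^2)\in\mathbb{Q}^3$, so that column $i$ of $C(\pi)$ is $(M_i,S_i)$. The negative of \eqref{eq:land} equals
\[
\sum_{i=1}^p\frac1{A_i^\theta}\Bigl(\beta\,\frac{\|M_i\|^2}{A_i}+2\alpha\,v_i^TM_i-(\alpha+\beta)S_i-\alpha A_i\|v_i\|^2\Bigr).
\]
The $A_i$ are entries of $W(\pi)$. For fixed positive $A_i$, the expression is convex in $C(\pi)$, and it can be evaluated exactly in polynomial time. So Theorem~\ref{thm:general} applies with $d=3$.
\end{proof}

Algorithm~\ref{algo} summarizes the method. It uses only dynamic programming and convex hulls. The sampling and coloring of Section~3 serve solely to bound its running time.

\begin{algorithm}[ht]
\noindent{\bf Input:} weights $W_i^j$, including the areas $a_j$; bounds $B^\pm$; locations $z_j$ and $v_i$; parameters $\alpha,\beta,\theta$.

\smallskip
\noindent{\bf Output:} a feasible partition that minimizes \eqref{eq:land}, if one exists.
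\begin{enumerate}
\item Set $C_i^j=a_j(z_j,\|z_j\|^2)$ for all $i$ and $j$.
\item Find all attainable weights $B$ with $B^-\leq B\leq B^+$ by dynamic programming. If there are none, report infeasibility.
\item For each such $B$, list the vertices of $\conv\{C(\pi):W(\pi)=B\}$, each with a partition, as in the proof of Theorem~\ref{thm:main}.
\item Return a listed partition with the smallest value of \eqref{eq:land}.
\end{enumerate}
\caption{Exact land consolidation}\label{algo}
\end{algorithm}

\begin{thebibliography}{99}
\bibitem{a-98} N.~Alon. On the capacity of digraphs. \emph{European J. Combin.} 19 (1998), 1--5.
\bibitem{ayz-95} N.~Alon, R.~Yuster, U.~Zwick. Color-coding. \emph{J. ACM} 42 (1995), 844--856.
\bibitem{b-93} A.~Blokhuis. On the Sperner capacity of the cyclic triangle. \emph{J. Algebraic Combin.} 2 (1993), 123--124.
\bibitem{bbg-14} S.~Borgwardt, A.~Brieden, P.~Gritzmann. Geometric clustering for the consolidation of farmland and woodland. \emph{Math. Intelligencer} 36(2) (2014), 37--44.
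\bibitem{bo-16} S.~Borgwardt, S.~Onn. Efficient solutions for weight-balanced partitioning problems. \emph{Discrete Optim.} 21 (2016), 71--84. arXiv:1503.06877.
\bibitem{cfgls-93} A.~R.~Calderbank, P.~Frankl, R.~L.~Graham, W.-C.~W.~Li, L.~A.~Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. \emph{J. Algebraic Combin.} 2 (1993), 31--48.
\bibitem{c-83} P.~J.~Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.
\bibitem{cmz-26} L.~Chen, Y.~Mao, G.~Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026.
\bibitem{cgr-26} S.~Chillara, K.~Gajjar, N.~Raja. Shortest paths with linear edge weights. Preprint, 2026. Result as quoted in \cite[Section 2]{mw-26}.
\bibitem{dhorw-09} J.~A.~De Loera, R.~Hemmecke, S.~Onn, U.~G.~Rothblum, R.~Weismantel. Convex integer maximization via Graver bases. \emph{J. Pure Appl. Algebra} 213 (2009), 1569--1577.
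\bibitem{d-78} R.~M.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6 (1978), 899--929.
\bibitem{ew-20} F.~Eisenbrand, R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans. Algorithms} 16 (2020), Article 5.
\bibitem{es-76} M.~J.~Eisner, D.~G.~Severance. Mathematical techniques for efficient record segmentation in large shared databases. \emph{J. ACM} 23 (1976), 619--635.
\bibitem{gr-19} K.~Gajjar, J.~Radhakrishnan. Parametric shortest paths in planar graphs. \emph{Proc. FOCS}, 2019. arXiv:1811.05115.
\bibitem{gs-80} V.~S.~Grinberg, S.~V.~Sevast'yanov. Value of the Steinitz constant. \emph{Funct. Anal. Appl.} 14 (1980), 125--126.
\bibitem{g-80} D.~Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.
\bibitem{hll-26} S.~Han, L.~Li, Y.~Li. A geometric perspective on polynomially solvable convex maximization. arXiv:2604.27427, 2026.
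\bibitem{hor-13} R.~Hemmecke, S.~Onn, L.~Romanchuk. $n$-fold integer programming in cubic time. \emph{Math. Program.} 137 (2013), 325--341.
\bibitem{hor-99} F.~K.~Hwang, S.~Onn, U.~G.~Rothblum. A polynomial time algorithm for shaped partition problems. \emph{SIAM J. Optim.} 10 (1999), 70--81.
\bibitem{kkm-20} D.~Knop, M.~Kouteck\'y, M.~Mnich. Combinatorial $n$-fold integer programming and applications. \emph{Math. Program.} 184 (2020), 1--34.
\bibitem{mw-26} C.~Michini, Y.~Wang. Polyhedral structures for parametric linear programs. arXiv:2612.23316, 2026.
\bibitem{n-89} B.~K.~Natarajan. On learning sets and functions. \emph{Machine Learning} 4 (1989), 67--97.
\bibitem{nrtw-25} L.~Nemesch, S.~Ruzika, C.~Thielen, A.~Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.
\bibitem{or-04} S.~Onn, U.~G.~Rothblum. Convex combinatorial optimization. \emph{Discrete Comput. Geom.} 32 (2004), 549--566.
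\bibitem{or-12} S.~Onn, M.~Rozenblit. Convex integer optimization by constantly many linear counterparts. arXiv:1208.5639, 2012.
\bibitem{p-26} J.~Pawlewicz. Multiple-choice knapsack with small items. arXiv:2611.15780, 2026.
\bibitem{prw-21} A.~Polak, L.~Rohwedder, K.~W\c{e}grzycki. Knapsack and subset sum with small items. \emph{Proc. ICALP}, 2021.
\bibitem{sb-14} S.~Shalev-Shwartz, S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
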